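# The Worst-Case Cost of Disjoint Blocks in Relaxation for Diagonally Dominant Linear Programs Is $(\log m)^{2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseng's relaxation method for diagonally dominant linear programs partitions the $m$ variables into blocks and solves one subprogram per block. The partition may change at every iteration. We ask how many iterations can be saved by letting the blocks overlap, with the same bound on their size. Convergence is measured in the worst case over right-hand sides and feasible starting points. The saving is shown to be at most a factor $O(\log^2 m)$, whatever the number of constraints. For all large $m$, we construct a program with two constraints per variable on which every sequence of partitions is slower than overlap by a factor $\Omega(\log^2 m/(\log\log m)^3)$. Thus the exponent 2 is exact.

## 1. Introduction

Tseng [1] proposed a block relaxation method for a class of linear programs that includes discounted dynamic programming. It converges for every sequence of partitions of the variables. His rate estimate is determined by the worst-placed variable of each block, so it gives no credit for changing the partition. If blocks could overlap, each variable could instead use the block in which it is best placed. No sequence of partitions can outperform that scheme, and we determine how closely partitions can approach it.

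We count parallel iterations and, as in [1], seek estimates valid for all right-hand sides. Suppose that blocks have at most $b$ variables and each variable lies in at most $q$ of them. We show that a periodic sequence of partitions attains the convergence speed of these overlapping blocks to within a factor $O(\log(2q)\log(2bq))$. The loss is also $O(\log^2m)$, regardless of $q$.

Our main result is a nearly matching lower bound. We construct discounted dynamic programs with two controls per state on which overlapping blocks halve the error at each iteration. With the same block size, every sequence of partitions needs $\Omega(\log^2m/(\log\log m)^3)$ iterations per halving. The blocks of these partitions may have any shape and may be chosen with full knowledge of the problem. On the same programs, an overlap with $q=\Theta(\log m)$ already saves a factor $\Omega(q/\log^2q)$.

## 2. Problem Definition

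We consider the program

$$
(\mathcal P)\qquad \text{Maximize } a^Tx\quad\text{subject to}\quad C^kx\le d^k,\quad k=1,\dots,K,
$$

under the assumptions of [1].

**Assumption A:** $a\ge0$.

**Assumption B:** Each $m\times m$ matrix $C^k$ has nonpositive off-diagonal entries and positive row sums.

Let $M=\{1,\dots,m\}$, and let $\mathbf 1$ be the vector of ones. Inequalities, maxima, absolute values and exponentials of vectors are taken coordinatewise. Logarithms are natural. The *rows of* $S\subseteq M$ are the constraints $(C^kx)_i\le d_i^k$ with $i\in S$. The program has a largest feasible vector $x^*$, which is optimal. If all $d^k=0$, then $x^*=0$.

For linear systems, relaxation on overlapping blocks is the restricted additive Schwarz method [2]. Comparison theorems for its overlap are known for M-matrices [3], and the benefit of overlap has been quantified for linear elliptic equations [4]. Lower bounds for dynamic programming include those for first-order methods [5] and those based on distances between machines holding fixed portions of the data [6]. These results do not compare overlap with the best sequence of partitions.

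The closest analogue is the conversion of overlapping balls in a graph into partitions, by Awerbuch and Peleg [7] and Linial and Saks [8]. That conversion also loses two logarithms, one in diameter and one in the number of partitions. Lower bounds for it do not settle our question, because relaxation can accumulate many small gains at a variable without ever placing that variable deep inside a block.

## 3. The Relaxation Methods

For nonempty $S\subseteq M$, let $T_S(x)\in R^m$ be the largest vector that satisfies the rows of $S$ and equals $x$ off $S$. By [1, Lemmas 1 and 2], this vector exists. It satisfies one row for each $i\in S$ with equality, and the $S\times S$ matrix of these rows has a nonnegative inverse. Define
$$H_S(w)=-T_S(-w),\qquad\text{computed with all } d^k=0.$$

**Lemma 1**

(a) If $\xi$ satisfies the rows of $S$ and $\xi\le x$ off $S$, then $\xi\le T_S(x)$.

(b) The maximum of two feasible vectors is feasible. If $x$ is feasible, so is $T_S(x)$, and $x\le T_S(x)\le x^*$.

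(c) $|T_S(x)-T_S(y)|\le H_S(|x-y|)$.

*Proof:* For (a), compare $\xi$ with $T_S(x)$ in the tight rows and apply the nonnegative inverse. Part (b) follows from (a), since increasing $x_j$ preserves every row with index $i\ne j$. For (c), the vector $T_S(y)-H_S(|x-y|)$ satisfies the rows of $S$ and is at most $x$ off $S$. Apply (a), then exchange $x$ and $y$. Q.E.D.

In particular, $H_S$ is monotone, continuous and positively homogeneous.

A *cover* $\mathcal F$ is a family of blocks with union $M$. Its *multiplicity* is the largest number of blocks containing one index. Put
$$T_{\mathcal F}(x)_i=\max_{S\in\mathcal F,\ S\ni i}T_S(x)_i,\qquad H_{\mathcal F}(w)_i=\min_{S\in\mathcal F,\ S\ni i}H_S(w)_i.$$
For a partition, $T_{\mathcal F}$ is the mapping of [1]. For overlapping blocks and feasible $x$, it selects the most accurate of the values offered for each variable.

Consider the iteration $x^{t+1}=T_{\mathcal F^t}(x^t)$ from a feasible $x^0$. By Lemma 1,
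$$\|x^t-x^*\|_\infty\le\rho_t\|x^0-x^*\|_\infty,\qquad \rho_t=\|H_{\mathcal F^{t-1}}\circ\cdots\circ H_{\mathcal F^0}(\mathbf 1)\|_\infty. \tag{1}$$
Equality holds when all $d^k=0$ and $x^0=-\mathbf 1$. So $\rho_t$ is the exact worst-case error reduction.

The *speed* of the sequence of covers is $\limsup_t t^{-1}\log(1/\rho_t)$. We write:

- $\theta(\mathcal F)$ for the speed when $\mathcal F$ is used at every iteration;
- $\Theta_b$ for $\theta(\mathcal F)$ when $\mathcal F$ consists of all blocks of size at most $b$;
- $\theta_b$ for the supremum of the speeds of all sequences of partitions into such blocks.

By monotonicity, no sequence of covers by such blocks is faster than $\Theta_b$. In particular, $\theta_b\le\Theta_b$.

## 4. Convergence Analysis

We work with logarithms of errors. Let $\mathcal V$ be the set of $V\in R^m$ such that $C^ke^{-V}\ge0$ for all $k$. Equivalently,
$$\sum_{j\ne i}|C^k_{ij}|\,e^{V(i)-V(j)}\le C^k_{ii}\qquad\text{for all } i,k.$$
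Thus $\mathcal V$ is convex and is preserved by adding constants. By Lemma 1(b), it is closed under maxima.

The next lemma uses the standard construction of a subeigenvector of a monotone homogeneous map (see [9]).

**Lemma 2** Let $0<\theta<\theta(\mathcal F)$. There are $V\in\mathcal V$ and $V_S\in\mathcal V$, $S\in\mathcal F$, such that $V_S=V$ off $S$, and each $i$ lies in some $S$ with $V_S(i)\ge V(i)+\theta$.

*Proof:* Choose $t\geq 1$ with $\rho_t<e^{-\theta t}$. For small $\epsilon>0$, the map $G(w)=(1-\epsilon)H_{\mathcal F}(w)+\epsilon w$ satisfies $G^t(\mathbf 1)\le e^{-\theta t}\mathbf 1$. Set
$$w=\min_{0\le s<t}e^{\theta s}G^s(\mathbf 1).$$
Then $w>0$, and $C^kw\ge0$ by Lemma 1(b). Monotonicity and homogeneity give $G(w)\le e^{-\theta}w$. Take $V=-\log w$ and $V_S=-\log((1-\epsilon)H_S(w)+\epsilon w)$. Q.E.D.

We now turn a cover into partitions. The exponential shifts are due to Miller, Peng and Xu [10], and the use of the local lemma follows [11]. The additional observation is that the average of the two largest shifted vectors remains in $\mathcal V$.

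**Proposition 3** Let $\mathcal F$ have blocks of size at most $b$ and multiplicity at most $q$. There is a periodic sequence of partitions, each block of which is contained in a block of $\mathcal F$, with speed at least
$$\frac{\theta(\mathcal F)}{600\log(4q)\log(3bq)}. \tag{2}$$
The same holds with $q$ replaced by $m$.

*Proof:* Assume $M\notin\mathcal F$, since otherwise one iteration suffices. Fix $0<\theta<\theta(\mathcal F)$ and apply Lemma 2. For each $i$, keep one block with $V_S(i)\ge V(i)+\theta$, and discard the blocks not kept. The multiplicity is now at most $\min\{q,m\}$, which accounts for the last assertion.

Put
$$h=\frac{\theta}{2\log(4q)},\qquad p=\lceil8\log(ebq)\rceil\le9\log(3bq).$$
For $t=1,\dots,p$, draw independent exponential variables $E_S^t$ of mean $h$, and define the *scores*
$$W_S^t=V_S+\min\{E_S^t,\theta/2\}\mathbf 1\in\mathcal V.$$
At each index, let $A_t$ be the largest score and $B_t$ the average of the two largest. Both vectors lie in $\mathcal V$, since
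$$A_t=\max_SW_S^t,\qquad B_t=\max_{S\ne S'}\tfrac12(W_S^t+W_{S'}^t).$$

Assign each $i$ to a block of largest score. That score is at least $V(i)+\theta$, whereas a block not containing $i$ scores at most $V(i)+\theta/2$. The assignment therefore defines a partition $\mathcal C_t$ into subsets of blocks of $\mathcal F$.

We claim that
$$\Pr\{A_t(i)-B_t(i)\ge h/8\}\ge1/2. \tag{3}$$
Consider the blocks containing $i$, first without truncating the $E_S^t$. For every real $u$,
$$\Pr(E_S^t>u+h/4)\ge e^{-1/4}\Pr(E_S^t>u).$$
Conditioning on the other variables and summing over $S$, we find that the winner leads by at least $h/4$ with probability at least $e^{-1/4}$. The probability that any of these variables is truncated is at most $qe^{-\theta/(2h)}=1/4$. Blocks not containing $i$ trail by at least $\theta/2\ge h/4$. Since $e^{-1/4}-1/4>1/2$, (3) follows.

By Hoeffding's inequality, the event in (3) occurs for fewer than $p/4$ values of $t$ with probability at most $e^{-p/8}$. This bad event shares random variables with those of at most $bq-1$ other indices. The local lemma [12] says that events of probability at most $\pi$, each mutually independent of all but $D$ others, can all be avoided if $e\pi(D+1)\le1$. So we can fix the $E_S^t$ such that
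$$\frac1p\sum_{t=1}^p(A_t-B_t)\ge\frac h{32}\mathbf 1. \tag{4}$$

For $t=0,\dots,p$, define
$$Y_t=\frac1p\Big(\sum_{s\le t}A_s+\sum_{s>t}B_s\Big).$$
Let $\hat S\in\mathcal C_t$ consist of the indices assigned to $S$. The vector $Y=Y_t+(W_S^t-A_t)/p$ is an average of $p$ members of $\mathcal V$, so it lies in $\mathcal V$. On $\hat S$ it equals $Y_t$. Off $\hat S$ we have $W_S^t\le B_t$, and hence $Y\le Y_{t-1}$. Lemma 1(a), applied to each $\hat S$, gives
$$H_{\mathcal C_t}(e^{-Y_{t-1}})\le e^{-Y_t}.$$

By (4), one period maps $e^{-Y_0}$ to a vector at most $e^{-h/32}e^{-Y_0}$. The speed is therefore at least $h/(32p)$. There are finitely many sequences of period $p$, so letting $\theta\uparrow\theta(\mathcal F)$ proves (2). Q.E.D.

The modulus used in [1] is $\beta_S=\max_{i\in S}H_S(\mathbf 1)_i$. Proposition 3 lets us use $\max_i\min_{S\ni i}H_S(\mathbf 1)_i$ instead, at the cost of the two logarithms. The improvement can be large. For the constraints $x_i\le\beta x_{i\pm1}$ on a ring of length greater than $b$, every proper block has $\beta_S=\beta$. The arcs of length $b$, however, have speed at least $(b/2)\log(1/\beta)$.

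## 5. A Lower Bound for All Sequences of Partitions

One might try to bound the growth per iteration of a fixed weighted average of $-\log(x_i^*-x_i)$. A bound valid at every feasible point cannot give the second logarithm, since in the construction above a single partition raises $B_t$ to at least $A_t$. By (3), this is an expected gain of order $\theta/\log q$ at every index. We will instead average a Moreau envelope, whose implicit weights adapt to the iterate.

### Description of the example

Throughout this section $n$ is a sufficiently large integer. Let $\mathbb T=R^n/\mathbb Z^n$, and let $|y|$ be the Euclidean distance from $y$ to $0$ in $\mathbb T$. Put
$$N=n^{15},\qquad r=\sqrt n/12,\qquad\epsilon=N^{-n-2}.$$
Let $\Gamma\subset\mathbb T$ be the grid of mesh $1/N$. Arrange $\Gamma\setminus\{0\}$ in a cycle, and write $v^+$ for the successor of $v$.

There is a variable $x_{y,v}$ for each $y\in\Gamma$ and $v\in\Gamma\setminus\{0\}$. Its two constraints are
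$$(1+\epsilon/r^2)\,x_{y,v}-x_{y,v^+}\le0, \tag{5}$$
$$(1+|v|^2/r^2)\,x_{y,v}-\tfrac12(x_{y+v,v}+x_{y-v,v})\le0. \tag{6}$$
Assumption B holds, $K=2$, and $x^*=0$. We have $m=N^n(N^n-1)$, so $\log m\sim30n\log n$. The bound on block size is
$$b=\lfloor e^{-n}m\rfloor.$$
The variables with a given $y$ form the *fiber* of $y$.

After scaling the rows, this is a dynamic program with self-transitions and discount factor $1/(1+\epsilon/r^2)$. One control changes the direction $v$ almost for free, and the other takes a fair random step $\pm v$. Similar second differences appear in Oberman's scheme for convex envelopes [13].

### Fast convergence with overlap

Let $S_z=\{(y,v):|y-z|<r\}$ for $z\in\Gamma$.

**Lemma 4** Each $S_z$ has size at most $b$.

(a) The cover by all the $S_z$ has $\rho_t\le2^{-t}$.

(b) If $48\log m\le q\le e^n$, some subcover has multiplicity at most $q$ and speed at least $\frac1{4n}\log\frac q{24\log m}$.

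*Proof:* A ball of radius $u$ in $\mathbb T$ has volume at most $(u\sqrt{2\pi e/n})^n$. Taking $u=r+\sqrt n/N$ bounds the fraction of grid points in $S_z$ by $e^{-n}$, because $\sqrt{2\pi e}/12<1/e$.

Let $w_{y,v}=(1+|y-z|^2/r^2)/2$. On the torus,
$$|y+v|^2+|y-v|^2\le2|y|^2+2|v|^2.$$
Hence $-w$ satisfies (5) and (6). Also $w\ge1$ off $S_z$, so Lemma 1(a) gives
$$H_{S_z}(\mathbf 1)_{y,v}\le\tfrac12(1+|y-z|^2/r^2). \tag{7}$$
Taking $z=y$ proves (a).

For (b) we use a standard random covering. Put $s=\frac1{2n}\log\frac q{24\log m}\in(0,1/2]$. Let $\nu_0$ and $\nu_1$ count the grid points with $|y|\le(1-s)r$ and $|y|<r$, respectively. The volume of a ball of radius $u$ in $\mathbb T$, divided by $u^n$, is nonincreasing in $u$. Allowing an error $\sqrt n/N$ in both radii gives
$$\nu_1/\nu_0\le2(1-s)^{-n}\le2e^{2sn}=q/(12\log m).$$

Select each center independently with probability $2\log m/\nu_0<1$. A given $y$ has no center within distance $(1-s)r$ with probability at most $m^{-2}$. The number of selected blocks containing its fiber has mean at most $q/6$. By the Chernoff bound, this number exceeds $q$ with probability at most $2^{-q}\le m^{-2}$. Some selection avoids all these events. By (7), it has $H_{\mathcal F}(\mathbf 1)\le(1-s/2)\mathbf 1$, and hence speed at least $s/2$. Q.E.D.

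### Slow convergence without overlap

Fix any sequence of partitions into blocks of size at most $b$, and start at $x^0=-\mathbf 1$. The iterates are feasible and nondecreasing.

They are also strictly negative. Indeed, if $x<0$, the zero coordinates of $T_S(x)$ form a subset of $S$ closed under the dependencies in (5) and (6). The dependency graph is strongly connected and $S\ne M$, so this subset is empty.

For an iterate $x$, define
$$V(y,v)=-r^2\log(-x_{y,v}),\qquad V(y)=\min_vV(y,v).$$
For $z\in\mathbb T$, let $[z]$ be $z$ rounded down to the grid. With $Z$ a standard Gaussian vector, define the smooth function
$$U(z)=\mathbb E\,V([z+n^{-3}Z]).$$
Let $V'$ and $U'$ be the corresponding functions for the next iterate. Then $V'\ge V$ and $U'\ge U$.

**Lemma 5**

(a) All eigenvalues of $\nabla^2U$ lie in $[-5,\,2n^7]$.

(b) Each connected component of $\Omega=\{z:U'(z)-U(z)>20/n^2\}$ has volume at most $e^{-n}$.

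*Proof:* Taking logarithms in (5) and (6), and using the arithmetic-geometric mean inequality, we obtain
$$V(y,v)\le\epsilon+V(y,v^+),\qquad V(y,v)\le|v|^2+\tfrac12\big[V(y+v,v)+V(y-v,v)\big]. \tag{8}$$
By the first inequality, $V$ varies by at most $N^{-2}$ on each fiber. Since $|v|^2\ge N^{-2}$, the second gives
$$V(y+v)+V(y-v)-2V(y)\ge-4|v|^2. \tag{9}$$

Along a coordinate circle, the $N$ first differences of $V$ sum to zero. By (9), each exceeds its predecessor by at least $-4/N^2$. Therefore
$$|V(y)-V(y')|\le4/N\quad\text{whenever $y,y'$ are adjacent along an axis}. \tag{10}$$
It follows that $V$ is within $n$ of a constant, and that
$$|U(z)-V([z])|\le4(n^{-2}+n/N)\le8/n^2. \tag{11}$$
The same facts hold for $V'$ and $U'$.

We first prove (a). Let $u$ be a unit vector. Differentiating the Gaussian density $k\geq1$ times produces a Hermite polynomial with second moment $k!$, so
$$|\partial_u^kU|\le\sqrt{k!}\;n^{3k+1}.$$
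Thus $\|\nabla^2U\|\le2n^7$ and $|\partial_u^4U|\le5n^{13}$.

Choose $v\in N^{-1}\mathbb Z^n$ such that $\hat u=n^7v$ satisfies $\|\hat u-u\|\le n^{-7.5}$. Rounding and smoothing commute with translation by $v$, so (9) holds for $U$ at every point. Taylor's formula gives
$$\hat u^T\nabla^2U\,\hat u\ge-4\|\hat u\|^2-\frac5{12n}\|\hat u\|^4.$$
Replacing $\hat u$ by $u$ changes the left side by at most $6n^{-1/2}$. This proves (a) for large $n$.

For (b), call $y\in\Gamma$ *active* if $V'(y)-V(y)>9/N$. The block update satisfies (8) with $V'$ inside the block and $V$ outside it.

If the partition splits the fiber of $y$, it separates some $(y,v)$ from $(y,v^+)$. Then $V'(y)\le V(y)+2N^{-2}$, so $y$ is not active.

Suppose instead that $y$ and $y+v$ are adjacent along an axis and their fibers lie in different blocks. By (8), (10) and $V\le V'$,
$$V'(y)\le N^{-2}+\tfrac12\big[V(y+v,v)+V'(y-v,v)\big]\le\frac2{N^2}+\frac4N+\tfrac12\big[V(y)+V'(y)\big].$$
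Again $y$ is not active. Hence the fiber of an active point lies in a single block, and adjacent active points have the same block.

Now let $z\in\Omega$. By (11), $V'-V>4/n^2$ at $[z]$. By (10), every grid point differing from $[z]$ by at most $1/N$ in each coordinate is active, since $4/n^2-8n/N>9/N$. The block containing the fiber of $[z]$ is therefore locally constant on $\Omega$. A block contains at most a fraction $b/m\le e^{-n}$ of the fibers, which proves (b). Q.E.D.

Put $\gamma=1/(20\log n)$ and $\tau=\gamma/100$. Regard $U$ as a periodic function on $R^n$, and define its Moreau envelope
$$\widetilde U(y)=\min_{z\in R^n}\Big\{U(z)+\frac{\|z-y\|^2}{2\tau}\Big\}.$$
Define $\widetilde U'$ in the same way. As observed by Lasry and Lions [14], this operation turns a lower bound on curvature into a two-sided bound. The gain $\widetilde U'-\widetilde U$ can then grow only quadratically away from the places where it is small. This is the source of the second logarithm.

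**Lemma 6** $\displaystyle\int_{\mathbb T}(\widetilde U'-\widetilde U)\le\frac9{\tau n}$.

*Proof:* We bound the gain by a squared distance to the boundary of a cell, show that most cells are small, and then apply isoperimetry.

For $0<s<1/5$, the function $\|z\|^2/2+sU(z)$ is strongly convex by Lemma 5(a). Its gradient $\varphi_s(z)=z+s\nabla U(z)$ therefore induces a diffeomorphism of $\mathbb T$. Write $\varphi=\varphi_\tau$. The minimum defining $\widetilde U(\varphi(z))$ is attained at $z$. Hence $g=\widetilde U'-\widetilde U$ satisfies
$$0\le g(\varphi(z))\le U'(z)-U(z). \tag{12}$$

Moreover, $\nabla\widetilde U(\varphi(z))=\nabla U(z)$. So the eigenvalues of $\nabla^2\widetilde U$ have the form $\lambda/(1+\tau\lambda)$ with $\lambda\ge-5$, and are at least $-1/\tau$. The function $\widetilde U'(y)-\|y\|^2/(2\tau)$ is concave, being a minimum of affine functions. Together these facts give
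$$g(y+v)+g(y-v)\le2g(y)+2\|v\|^2/\tau\qquad(y,v\in R^n). \tag{13}$$

Call the components of $\varphi(\Omega)$ *cells*. By (12), $g\le20/n^2$ outside the cells, and in particular on their boundaries. For $y$ in a cell $D$, apply (13) at a nearest boundary point and use $g\ge0$. This gives
$$g(y)\le\frac{40}{n^2}+\frac2\tau\operatorname{dist}(y,\mathbb T\setminus D)^2. \tag{14}$$

Next we show that $\varphi$ rarely expands volume by much. We claim that
$$(1+s)^{1+\gamma}\le e^{20\tau}(1+3s)\qquad(-5\tau\le s\le2n^7). \tag{15}$$
For $s\le0$, the left side is at most 1 and the right side is at least $e^{20\tau}(1-15\tau)\ge1$. On $[0,2n^7]$ the left side is convex, so it suffices to check the endpoints. At the right endpoint, $(1+s)^\gamma\le n^{8\gamma}<3/2$ and $\frac32(1+s)\le1+3s$. This proves (15).

Let $J=\det(I+\tau\nabla^2U)$ be the Jacobian of $\varphi$. Apply (15) to the eigenvalues of $\tau\nabla^2U$. Since $\varphi_{3\tau}$ is a diffeomorphism of $\mathbb T$,
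$$\int_{\mathbb T}J^{1+\gamma}\le e^{20\tau n}\int_{\mathbb T}\det(I+3\tau\nabla^2U)=e^{\gamma n/5}.$$
Consequently the set $X=\varphi(\{J>e^{n/2}\})$ has volume at most $e^{-3\gamma n/10}$.

By Lemma 5(b), every cell satisfies $\operatorname{vol}(D\setminus X)\le e^{-n/2}$. Call a cell *large* if its volume exceeds $2e^{-n/2}$. At least half of a large cell lies in $X$. So the large cells have total volume at most $2e^{-3\gamma n/10}$.

It remains to treat the other cells. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [15] states that the $s$-neighborhood of a set of Gaussian measure $\Phi(u)$ has measure at least $\Phi(u+s)$. The same holds for volume on $\mathbb T$, because applying $\Phi$ to each coordinate is a 1-Lipschitz map carrying Gaussian measure to volume.

If $D$ is not large, then $\operatorname{vol}(D)=\Phi(-\zeta)$ with $\zeta\ge\sqrt{n/2}$. The points at distance more than $s$ from $\mathbb T\setminus D$ therefore have volume at most
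$$\Phi(-\zeta-s)\le e^{-\zeta s}\operatorname{vol}(D).$$
Multiplying by $2s$ and integrating over $s>0$ gives
$$\int_D\operatorname{dist}(y,\mathbb T\setminus D)^2\,dy\le\frac4n\operatorname{vol}(D).$$

On large cells we use the fact that squared distances in $\mathbb T$ are at most $n/4$. Integrating (14) now yields, for large $n$,
$$\int_{\mathbb T}g\le\frac{40}{n^2}+\frac2\tau\Big(\frac4n+\frac n2e^{-3\gamma n/10}\Big)\le\frac9{\tau n}.$$
Q.E.D.

The following is our main result.

**Proposition 7** There is an absolute constant $c_0$ such that, for all large $n$, the following holds for the program (5), (6). Every sequence of partitions into blocks of size at most $b$, started at $x^0=-\mathbf 1$, satisfies
$$\|x^t-x^*\|_\infty\ge\exp\Big(-c_0\,\frac{\log n}{n^2}\,t\Big),\qquad t=0,1,\dots \tag{16}$$
Thus $\theta_b\le c_0n^{-2}\log n$, whereas $\Theta_b\ge\log2$.

*Proof:* Initially $\widetilde U=0$. After $t$ iterations, Lemma 6 gives
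$$\min V\le\min U\le\int_{\mathbb T}\widetilde U\le\frac{9t}{\tau n}.$$
Since $\|x^t\|_\infty=\exp(-\min V/r^2)$, $r^2=n/144$ and $1/\tau=2000\log n$, we obtain (16). The bound on $\Theta_b$ is Lemma 4(a). Q.E.D.

**Corollary 7** Let $R(m)$ be the supremum of $\Theta_b/\theta_b$ over all $b$ and all programs with $m$ variables that satisfy Assumptions A and B and have $\theta_b<\infty$. There is an absolute constant $c>0$ such that, for all large $m$,
$$c\,\frac{\log^2m}{(\log\log m)^3}\le R(m)\le1200\log^2(4m).$$
The lower bound holds with $K=2$ and at most three variables per constraint.

*Proof:* The upper bound is Proposition 3 with $q=m$ and $b\le m$. For the lower bound, take the largest $n$ for which the example has at most $m$ variables, and pad it with variables constrained only by $x_i\le0$. Then $n$ is of order $\log m/\log\log m$, and Proposition 7 applies. Q.E.D.

Combining Proposition 7 with Lemma 4(b) shows how the gain depends on the multiplicity:

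- For $(24\log m)^2\le q\le e^n$, overlap gains a factor $\Omega\big(\log q\,\log(bq)/(\log\log m)^2\big)$. So (2) is nearly sharp throughout this range.
- For $q=\lceil48\log m\rceil$, it gains a factor $\Omega(q/\log^2q)$. So the denominator in (2) cannot be replaced by any power of $\log q$ alone.

The bound (16) persists if, in each parallel iteration, blocks may be idle or may use outdated values. By monotonicity and induction, such iterates never exceed the synchronous ones.

All constraints in the example are tight at $x^*$. By continuity, (16) still holds within a factor 2, over any prescribed finite number of iterations, for all right-hand sides sufficiently close to zero. We make no claim about the eventual rate for those perturbed programs.

## 6. Conclusion

For every diagonally dominant program and every block size, suitably changing partitions attain the worst-case speed of overlapping blocks to within $O(\log^2m)$. Two controls per state suffice to show that the exponent 2 cannot be lowered. The separation is asymptotic: the example is very large, and we have compared iterations rather than total work. It remains open whether the factor $(\log\log m)^3$ can be removed, and whether the second logarithm is needed when all transitions are deterministic.
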